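# Rank-free Convergence Rate of the Gibbs Sampler for Bayesian Factorization of Sufficiently Rectangular Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The *variational Bayesian* (VB) approximation to fully observed *matrix factorization* (MF) has a global analytic solution. In this paper, we study the *exact* posterior that VB approximates. Consider an $L\times M$ matrix, a rank-$H$ model, and Gaussian priors with one variance per factor. Assume that $M-L\ge C_0H$, where $C_0$ is a universal constant. We show that, modulo the rotational symmetry of the factors, the ordinary Gibbs sampler has relaxation time at most $1+(2+\gamma^2)(M+4\gamma^2)/(M-L)$, where $\gamma$ is the largest observed singular value in noise units. This holds for every observed matrix, and the bound involves neither the rank nor the prior variances. Under the same assumptions, the exact posterior mean and marginal likelihood can be approximated in time polynomial in the dimensions, the signal-to-noise parameters, and the inverse accuracy. The rank may be proportional to the dimensions. The proof rests on a dimension-free Poincaré inequality for the posterior.

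## 1 Introduction

Low-rank *matrix factorization* (MF) underlies principal component analysis, reduced rank regression, and collaborative filtering. Its Bayesian version places Gaussian priors on two factors and averages over them. This yields a shrinkage estimator, a measure of uncertainty, and a marginal likelihood for model selection.

Two methods are commonly used for the averaging. The *variational Bayesian* (VB) method imposes independence between the factors. Nakajima, Sugiyama, and Tomioka [15] found the global optimum of the resulting non-convex problem in analytic form, and their independence assumption was later weakened [16]. The other method is the *Gibbs sampler* [18], the stochastic counterpart of the iterative VB algorithm. It makes no independence assumption.

However, the Gibbs sampler lacks a comparable global guarantee. The posterior is not log-concave, and its symmetries are known to slow down sampling [8]. When the rank grows with the dimensions, entropy competes with energy, so the absence of spurious modes does not rule out bottlenecks.

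In this paper, we first show that, modulo rotations, the Gibbs sampler converges at an explicit rate that does not depend on the rank or the prior variances (Theorem 1). We assume full observation, one prior variance per factor, and a rank at most a universal fraction of the difference between the two dimensions. In particular, *every* rank is covered once the aspect ratio exceeds a universal constant. No eigengap, generative assumption, or warm start is needed. We next prove the underlying Poincaré inequality, whose constant is $1/2$ (Theorem 2). The proof represents the posterior as a limit of mixtures of matrix Bingham distributions, and shows that the mixing distribution stays log-concave whatever the data are.

The closest earlier work is that of Moitra and Risteski [13]. They proved fast mixing of Langevin dynamics for symmetric factorization, at polynomially low temperature and near a manifold of minimizers. Capel et al. [5] treat Gibbs measures on manifolds at low temperature, under non-degeneracy conditions on the critical points. Efficient samplers are known for the vector Bingham distribution [9] and for exponential densities on unitary orbits [11]. For ranks proportional to the dimensions, asymptotic estimators have been proposed [17]. To the best of our knowledge, no earlier mixing bound for the Gibbs sampler of the present model covers such ranks.

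## 2 Bayesian Matrix Factorization

In this section, we describe the model, the sampler, and the standard facts that we use.

### 2.1 Formulation

Let $1\le H\le L\le M$. We observe $n$ copies of $U=BA^\top$, where $A\in\mathbb R^{M\times H}$ and $B\in\mathbb R^{L\times H}$, each with independent Gaussian noise of variance $\sigma^2$. The entries of $A$ and $B$ have independent centered Gaussian priors with variances $c_a^2$ and $c_b^2$. This is the model of [15] with hyperparameters common to all components. Let $\overline V=\sum_{h=1}^L\gamma_h\omega_{b_h}\omega_{a_h}^\top$ be the singular value decomposition (SVD) of the average observation.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Let

$$V=\frac{\sqrt n}{\sigma}\overline V,\quad \gamma=\|V\|,\quad \rho=\frac{nc_a^2c_b^2}{\sigma^2},\quad d=M-L,\quad p=\frac{d-H-1}{2}.$$

From now on, we divide $A$ by $c_a$ and multiply $B$ by $\sqrt n\,c_a/\sigma$. The posterior becomes

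$$\pi(A,B)\propto\exp\Big(-\tfrac12|V-BA^\top|^2-\tfrac12|A|^2-\tfrac1{2\rho}|B|^2\Big).\tag{1}$$

Both $\pi$ and $BA^\top$ are unchanged when the factors are multiplied on the right by a common orthogonal matrix. We call a function *invariant* if it has this property.

Let $Q=(I+B^\top B)^{-1}$ and $X=BQ^{1/2}$. Then $Q=I-X^\top X$, and $B\mapsto X$ is a bijection onto the convex set $\{\|X\|<1\}$, with $dB=(\det Q)^{-(L+H+1)/2}dX$. Integrating out $A$ gives

$$\pi(X)\propto\exp\big(\tfrac12|V^\top X|^2\big)\,(\det Q)^p\exp\big(-\tfrac1{2\rho}\operatorname{tr}Q^{-1}\big).\tag{2}$$

### 2.2 Gibbs Sampler

Starting from $B_0$, sweep $t$ draws $A_t\sim\pi(\cdot\mid B_{t-1})$ and then $B_t\sim\pi(\cdot\mid A_t)$. Explicitly,

$$A=(V^\top X+G)\,Q^{1/2},\qquad B=VA\Sigma+G'\Sigma^{1/2},\quad \Sigma=(A^\top A+\rho^{-1}I)^{-1},\tag{3}$$

where $G$ and $G'$ have independent standard Gaussian entries. The convergence rate of a two-block sampler is the squared maximal correlation between its blocks [12].

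### 2.3 Standard Facts

Throughout, $C$ denotes a universal constant whose value may change.

**(F1)** *Brascamp–Lieb inequality* [4]. If a density $e^{-\Phi}$ on an open convex set satisfies $\nabla^2\Phi(x)\succeq\Gamma(x)\succ0$, then $\operatorname{Var}f\le\mathbb E[\nabla f^\top\Gamma^{-1}\nabla f]$ for bounded smooth $f$.

**(F2)** Under a log-concave distribution, polynomials of degree at most two satisfy $\|g\|_{L^4}\le C\|g\|_{L^1}$ [6].

**(F3)** The following densities are classical [14]. A block $X$ of $k\le J-H$ rows of a uniform $J\times H$ orthonormal frame has density proportional to $\det(I-X^\top X)^{(J-k-H-1)/2}$. For $k\ge H$, the map $Z\mapsto R=Z^\top Z$ sends Lebesgue measure on $\mathbb R^{k\times H}$ to a multiple of $(\det R)^{(k-H-1)/2}dR$. The singular values of an $N\times(N+d)$ standard Gaussian matrix have density proportional to $\prod_{j<k}|s_j^2-s_k^2|\prod_js_j^de^{-s_j^2/2}$.

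## 3 Global Convergence of the Gibbs Sampler

In this section, we state our results and derive the convergence rate from a Poincaré inequality.

We assume that

$$M-L\ge C_0H,\tag{4}$$

where $C_0\ge20$ is a universal constant fixed in Section 4. This implies $p\ge\max(H,d/4)$. Let

$$\tau=1+\frac{(2+\gamma^2)(M+4\gamma^2)}{M-L},$$

$$\Delta_0=H\gamma^2+MH\log(1+\|B_0\|^2)+LH\log(1+3\rho M).$$

**Theorem 1** *Assume (4). For every $V$, every $\rho>0$, and every invariant $g(A)\in L^2(\pi)$,*

$$\operatorname{Var}\mathbb E[g\mid B]\le(1-1/\tau)\operatorname{Var}g.\tag{5}$$

*Consequently, from any $B_0$, the law of $(A_t,B_t)$ modulo rotations is within total variation distance $\varepsilon$ of the posterior as soon as*

$$t\ge1+\tau\big(\Delta_0+\log(1/\varepsilon)\big).$$

The main ingredient is the following inequality, proved in Sections 4 and 5.

**Theorem 2** *Assume (4). For every $V$, every $\rho>0$, and every smooth invariant $f$ on $\mathbb R^{L\times H}$, the distribution (2) satisfies*

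$$\operatorname{Var}f(X)\le\tfrac12\,\mathbb E|\nabla f(X)|^2.$$

**Proof of Theorem 1:** We may assume that $g$ is bounded. Let $f(X)=\mathbb E[g\mid B]$. As in the analysis of the proximal sampler [7], we introduce a Gaussian observation $Y=V^\top X+G$.

*Conditioning on $Y$.* Let $u=\mathbb E[f\mid Y]$ and $v=\mathbb E[u\mid X]$. Both are invariant. The Cramér–Rao inequality gives $|\nabla v|^2\le\gamma^2\operatorname{Var}(u\mid X)$. By Theorem 2,

$$\operatorname{Var}v\le\tfrac{\gamma^2}2(\operatorname{Var}u-\operatorname{Var}v),$$

so $\operatorname{Var}v\le\theta\operatorname{Var}u$ with $\theta=\gamma^2/(2+\gamma^2)$. Since $\operatorname{Var}u=\operatorname{Cov}(f,v)$, the Cauchy–Schwarz inequality gives $\operatorname{Var}u\le\theta\operatorname{Var}f$. Hence

$$\operatorname{Var}f\le(1+\gamma^2/2)\,\mathbb E\operatorname{Var}(f\mid Y).\tag{6}$$

*The conditional variance.* Let $\Gamma$ be the Hessian of $-\log\det Q$ as a function of $X$. For a direction $\delta$, write $\dot Q=-X^\top\delta-\delta^\top X$ and $E=Q^{-1/2}\dot QQ^{-1/2}$. Then

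$$\Gamma[\delta,\delta]=2|\delta Q^{-1/2}|^2+|E|^2.$$

Given $Y$, the quadratic exponent in (2) is replaced by a linear one. Since $\operatorname{tr}Q^{-1}$ is convex in $X$, the conditional potential has Hessian at least $p\Gamma$.

By (3), the Fisher information of $A$ given $X$ in direction $\delta$ is

$$|V^\top(\delta+XF)|^2+\tfrac M2|E|^2,\qquad F=(\partial_\delta Q^{1/2})\,Q^{-1/2}.$$

In an eigenbasis of $Q$, we have $F_{\alpha\beta}=\dot Q_{\alpha\beta}/\big((\sqrt{q_\alpha}+\sqrt{q_\beta})\sqrt{q_\beta}\big)$, so $|F|\le|E|$. The information is therefore at most $(2\gamma^2+M/2)\Gamma[\delta,\delta]$. The Cramér–Rao inequality and (F1) give

$$\mathbb E\operatorname{Var}(f\mid Y)\le\frac{2\gamma^2+M/2}{p}\,\mathbb E\operatorname{Var}(g\mid B).$$

Combining this with (6) and $p\ge d/4$ yields $\operatorname{Var}f\le(\tau-1)(\operatorname{Var}g-\operatorname{Var}f)$, which is (5).

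*The starting point.* Let $\varphi$ be the prior density of $A$. Every matrix $U$ of rank at most $H$ satisfies $\langle V,U\rangle-|U|^2/2\le H\gamma^2/2$. Evaluating the Gaussian integrals, we obtain

$$\frac{\pi(A\mid B_0)}{\varphi(A)}\le e^{H\gamma^2/2}\det(I+B_0^\top B_0)^{M/2},\qquad \frac{\pi(A)}{\varphi(A)}\ge e^{-H\gamma^2/2}\det(I+\rho A^\top A)^{-L/2}.$$

Hadamard's inequality and $\mathbb E(\chi_M^2)^L\le(3M)^L$ give

$$\mathbb E_\varphi\det(I+\rho A^\top A)^{L/2}\le(1+3\rho M)^{LH/2}.$$

Thus the density of $A_1$ relative to $\pi$ has $L^2(\pi)$ norm at most $e^{\Delta_0}$.

Rotating $B_0$ uniformly at random makes this density invariant. It does not increase the norm or change the law of the chain modulo rotations. By (5), each sweep contracts centered invariant densities by the factor $1-1/\tau$ in $L^2(\pi)$. Finally, $B_t$ is drawn from the exact conditional distribution, so it adds no error. ∎

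When $\gamma^2=O(M)$ and $M-L$ is of order $M$, Theorem 1 gives $\tau=O(M)$. This order cannot be improved in general. Take $L=2$, $H=1$, $\rho\ge1$, and $V=\gamma(I_2,0)$ with $\gamma^2=4M$. By (2), the log-density of $s=|X|^2$ has derivative at least $M$ on $[0,1/2]$, so $\Pr(s\le1/4)\le e^{-M/4}$. Let $\theta_A$ and $\theta_B$ be the polar angles of the first two entries of $A$ and $B$. Each is uniform and independent of $s$. By (3),

$$\mathbb E[\cos2\theta_A\mid B]=c(s)\cos2\theta_B,\qquad c(s)\ge1-4/(\gamma^2s).$$

Hence the relaxation time is at least $M/C$.

Theorem 1 also gives access to the exact counterparts of the VB estimator and the VB free energy.

**Corollary 3** *The posterior mean of $U$ is the reweighted SVD*

$$\widehat U^{\rm Bayes}=\sum_{h=1}^L\lambda_h\gamma_h\omega_{b_h}\omega_{a_h}^\top,\qquad\lambda_h=\mathbb E|X^\top\omega_{b_h}|^2\in[0,1].$$

*Under (4), all $\lambda_h$ and the log marginal likelihood can be computed to additive error $\varepsilon$, with probability $0.9$. The number of arithmetic operations and Gaussian draws is polynomial in $M$, $\gamma$, $\rho$, and $1/\varepsilon$.*

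**Proof:** We have $\mathbb E[BA^\top\mid B]=XX^\top V$, and $\mathbb E[XX^\top]$ is diagonal in the basis $\{\omega_{b_h}\}$ by sign symmetry. Each $\lambda_h$ is the mean of a bounded invariant function, so independent runs from $B_0=0$ estimate it.

Let $\mathcal E=|V-BA^\top|^2/2$ and $Z(t)=\mathbb E_{\rm prior}e^{-t\mathcal E}$. The marginal likelihood is $Z(1)$ times an explicit factor. After rescaling $B$, the posterior tempered by $t\in(0,1]$ is (1) with parameters $(\sqrt tV,t\rho)$, so Theorem 1 applies to it. Its mean $\mathbb E_t\mathcal E$ is non-increasing in $t$, and hence at most $T=\lceil(|V|^2+\rho LMH)/2\rceil$. By Jensen's inequality,

$$Z\big((i+1)/T\big)\big/Z(i/T)=\mathbb E_{i/T}\,e^{-\mathcal E/T}\in[e^{-1},1].$$

It suffices to estimate each of these $T$ bounded means to accuracy $\varepsilon/(CT)$. ∎

## 4 Dimension-free Poincaré Inequality for the Bayes Posterior

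In this section, we prove Theorem 2 from two lemmas on matrix Bingham distributions.

Let $W$ be a $J\times H$ orthonormal frame, $J>H$, with rows $w_i\in\mathbb R^H$, and let $P=WW^\top$. For $a\in\mathbb R^J$, the *Bingham distribution* $\mu_a$ has density proportional to $\exp(\sum_ia_iP_{ii})$ with respect to the uniform distribution. Invariant functions of $W$ are functions on the Grassmannian.

Let $D_{ik}$ be the derivative along the rotation $\dot w_k=w_i$, $\dot w_i=-w_k$, and define

$$\mathcal L_{ik}=D_{ik}^2+2(a_k-a_i)P_{ik}D_{ik},\qquad\mathcal Y_k=\sum_{i\ne k}P_{ik}D_{ik}.$$

Integration by parts gives $\mathbb E[g\mathcal L_{ik}f]=-\mathbb E[D_{ik}g\,D_{ik}f]$ under $\mu_a$. The field $\mathcal Y_k$ is $\dot W=(I-P)e_ke_k^\top W$. It therefore generates the action of $\exp(te_ke_k^\top)$ on subspaces. This link between gradient flows and linear flows is classical [10].

**Lemma 4** *For every $a$ and every smooth invariant $f$ on $\mathbb R^{J\times H}$, we have $\operatorname{Var}_{\mu_a}f\le\frac14\mathbb E_{\mu_a}|\nabla f|^2$.*

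**Proof:** Let $\Delta=\sum_{i<k}D_{ik}^2$ and $\mathcal Y=2\sum_ka_k\mathcal Y_k$, so that $\sum_{i<k}\mathcal L_{ik}=\Delta+\mathcal Y$. Invariance makes $W^\top\nabla f$ symmetric, which gives

$$\sum_{i<k}(D_{ik}f)^2=|(I-P)\nabla f|^2\le|\nabla f|^2.$$

The operator $\Delta+\mathcal Y$ is elliptic on the compact Grassmannian. It thus suffices to show that $\lambda\ge4$ whenever $f$ is smooth and non-constant and $(\Delta+\mathcal Y)f=-\lambda f$.

For a $\pi$-periodic function $u(\theta)=\sum_m\hat u_me^{2im\theta}$, consider the Douglas seminorm

$$[u]^2=\int_0^\pi\!\!\int_0^\pi\frac{(u(\theta)-u(\theta'))^2}{\sin^2(\theta-\theta')}\,d\theta\,d\theta'.$$

It is invariant under projective transformations of the real projective line. Moreover, $[u]^2$ is a fixed multiple of $\sum_m|m||\hat u_m|^2$, so $[u']^2\ge4[u]^2$. We write $[\cdot,\cdot]$ for the associated bilinear form.

An orthogonal matrix $O$ with columns $O_1,\dots,O_J$ determines the *pencil* of subspaces

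$$\theta\mapsto\operatorname{span}(O_1,\dots,O_{H-1},\ \cos\theta\,O_H+\sin\theta\,O_{H+1}).$$

Let $f_O$ be the restriction of $f$ to this pencil, and choose $O$ to maximize $\mathcal N(O)=[f_O]^2$. Any two subspaces are joined by a chain of pencils, so the maximum is positive.

The flow of $\mathcal Y$ is linear, so it maps each pencil projectively onto another pencil. Maximality and projective invariance give $[f_O,(\mathcal Yf)_O]=0$. Letting the $D_{ik}$ act on the rows of $O$, we also have

$$0\ge\Delta\mathcal N=2[f_O,(\Delta f)_O]+2\sum_{i<k}[(D_{ik}f)_O]^2.$$

The last sum does not depend on the orthonormal basis of infinitesimal rotations. Choosing a basis that contains the rotation of the plane $(O_H,O_{H+1})$ shows that it is at least $[f_O']^2\ge4\mathcal N$. Thus $0\ge(8-2\lambda)\mathcal N$. ∎

Lemma 4 does not apply to (2) directly, because of the factor $\exp(-\operatorname{tr}Q^{-1}/(2\rho))$ that comes from the Gaussian prior. We generate this factor by adding rows with random parameters. Let $J=M+N$, and divide the rows into three groups:

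- $L$ *data* rows, whose $a_i\ge0$ are the eigenvalues of $VV^\top/2$;
- a set $\mathcal O$ of $d$ *null* rows, with $a_i=0$;
- $N$ *auxiliary* rows, with $a_j=-y_j$ for distinct $y_j>0$.

Let $\eta=H/d$. The next lemma, proved in Section 5, is the key estimate. It says that the null rows decorrelate the auxiliary rows, uniformly in the data.

**Lemma 5** *If $d\ge20H$, then under $\mu_a$ the auxiliary rows satisfy*

$$\operatorname{Var}P_{jj}\le\frac{CH}{y_j^2},\qquad|\operatorname{Cov}(P_{jj},P_{kk})|\le\frac{C\sqrt\eta}{y_j^{1/2}y_k^{3/2}}\quad(y_j<y_k).$$

**Proof of Theorem 2:** We may assume that $VV^\top$ is diagonal.

*Mixture representation.* The following construction is a finite, real analogue of the ergodic decomposition of inverse Wishart measures [1]. Let $N>H$ and $\beta=\rho(N+d)$. Take a uniform frame $W$ with row blocks $X,W_0,Z$ as above, and an independent $N\times(N+d)$ standard Gaussian matrix $\Xi$. Reweight their joint law by

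$$\exp\big(\tfrac12|V^\top X|^2-\tfrac\beta2|\Xi^\top Z|^2\big).$$

Write $R=Z^\top Z=Q-W_0^\top W_0$. Integrating out $\Xi$ produces $\det(I+\beta R)^{-(N+d)/2}$. By (F3), the density of $(X,W_0)$ is then proportional to

$$e^{|V^\top X|^2/2}(\det R)^{-(d+H+1)/2}\det(I+R^{-1}/\beta)^{-(N+d)/2}.$$

As $N\to\infty$, the last factor decreases to $\exp(-\operatorname{tr}R^{-1}/(2\rho))$. The laws therefore converge in total variation. In the limit, integration over $W_0$ gives

$$\int_{0\prec R\prec Q}\det(Q-R)^p(\det R)^{-(d+H+1)/2}e^{-\operatorname{tr}R^{-1}/(2\rho)}dR\ \propto\ (\det Q)^pe^{-\operatorname{tr}Q^{-1}/(2\rho)}.$$

To verify this, substitute $R^{-1}=Q^{-1}+T$. Then $Q-R=QTR$ and $dR=(\det R)^{H+1}dT$, and the powers of $\det R$ cancel. Thus the law of $X$ tends to (2), and it suffices to prove the inequality for each $N$.

*Log-concavity of the mixing distribution.* Let $0<x_1<\dots<x_N$ be the singular values of $\sqrt{\beta/2}\,\Xi$. Given $x$, and after a rotation of the auxiliary rows, $W$ follows $\mu_a$ with $y_j=x_j^2$. If $\mathcal Z(x)$ is the normalizer of this Bingham distribution, the density of $x$ is

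$$e^{-\Phi(x)}\propto\mathcal Z(x)\prod_{j<k}(x_k-x_j)(x_k+x_j)\prod_jx_j^de^{-x_j^2/\beta}.$$

We use the subscript $x$ for moments given $x$. For $v\in\mathbb R^N$, let

$$\mathcal I(v)=\operatorname{Var}_x\Big(\sum_j2x_jv_jP_{jj}\Big),\qquad\kappa_j=\frac d{x_j^2}+\sum_{k\ne j}\frac2{(x_j+x_k)^2}.$$

The Hessian of $-\log\mathcal Z$ in direction $v$ is $2\sum_jv_j^2\mathbb E_xP_{jj}-\mathcal I(v)$. Each pair $j<k$ in the product contributes

$$\frac{(v_j-v_k)^2}{(x_j-x_k)^2}+\frac{(v_j+v_k)^2}{(x_j+x_k)^2}\ge\frac{2v_j^2+2v_k^2}{(x_j+x_k)^2}.$$

Hence $\nabla^2\Phi[v,v]\ge\sum_j\kappa_jv_j^2-\mathcal I(v)$. By Lemma 5 and $2|v_jv_k|\le v_j^2+v_k^2$,

$$\mathcal I(v)\le\sum_jv_j^2\Big(\frac{CH}{x_j^2}+\sum_{k\ne j}\frac{C\sqrt\eta}{(x_j+x_k)^2}\Big)\le\frac12\sum_j\kappa_jv_j^2.\tag{7}$$

The last step holds once $\eta\le1/C_0$ is small enough, and this fixes $C_0$. We conclude that $\nabla^2\Phi\succeq\frac12\operatorname{diag}(\kappa)$.

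*Decomposition of the variance.* We finish with a two-scale argument, as in [2]. Let $\bar f(x)=\mathbb E_xf$. Then $\partial_j\bar f=-\operatorname{Cov}_x(f,2x_jP_{jj})$, so $(v\cdot\nabla\bar f)^2\le\mathcal I(v)\operatorname{Var}_xf$ for all $v$. With (7), this implies

$$\sum_j\frac2{\kappa_j}(\partial_j\bar f)^2\le\operatorname{Var}_xf.$$

By (F1), $\operatorname{Var}\bar f\le\mathbb E\operatorname{Var}_xf$. Lemma 4 now gives

$$\operatorname{Var}f=\mathbb E\operatorname{Var}_xf+\operatorname{Var}\bar f\le2\,\mathbb E\operatorname{Var}_xf\le\tfrac12\mathbb E|\nabla f|^2.\qquad∎$$

## 5 Covariances of the Auxiliary Rows

In this section, we prove Lemma 5. Throughout, $d\ge20H$.

### 5.1 Conditional Distribution of One Row

Let $S=\sum_{i\in\mathcal O}w_iw_i^\top$. For an auxiliary row $k$, let $S_k=S+w_kw_k^\top$, and let $\mathcal F_k$ be generated by the rows outside $\mathcal O\cup\{k\}$. Since $W^\top W=I$, the matrix $S_k$ is $\mathcal F_k$-measurable. By (F3), given $\mathcal F_k$ we have $w_k=S_k^{1/2}z$, where $z$ has density proportional to

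$$\exp(-y\,z^\top Kz)\,(1-|z|^2)_+^p\tag{8}$$

with $K=S_k$ and $y=y_k$. Let $m_y(K)$ be the mean of $z^\top Kz$ under (8). It is a smooth function of $K$, unchanged by orthogonal conjugation.

**Lemma 6** *Let $K\succeq0$, $y\ge0$, and $p>0$. Under (8),*

$$\mathbb E\frac{zz^\top}{1-|z|^2}\preceq\frac I{2p},\qquad y\,m_y(K)\le\frac H2.\tag{9}$$

*If also $p\ge H$ and $y>0$, then*

$$\|\nabla m_y(K)\|\le C/p,\qquad\|K^{1/2}\nabla m_y(K)\|\le C/\sqrt{py}.\tag{10}$$

**Proof:** Take $K=\operatorname{diag}(q)$, and write $b_\alpha=yq_\alpha$, $s=|z|^2$, and $T=\sum_\alpha b_\alpha z_\alpha^2$. The matrices in (9) and (10) are diagonal by sign symmetry. Integration by parts gives

$$\mathbb E\big[z_\alpha^2\big(2b_\alpha+2p/(1-s)\big)\big]=1.$$

This proves (9), and shows that $\mathbb Ez_\alpha^2\le1/(2p+2b_\alpha)$.

The potential of (8) has Hessian at least $2\operatorname{diag}(p+b_\alpha)$. Thus (F1) gives $\operatorname{Var}T\le H$ and $\operatorname{Var}s\le H/p^2$. Let $\tilde T=T-\mathbb ET$ and $\tilde s=s-\mathbb Es$. Integrating $\tilde T$ by parts against the field $(1-s)z_\alpha\partial_\alpha$ yields

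$$\big(2b_\alpha(1-\mathbb Es)+2p+2\big)\,\mathbb E[\tilde Tz_\alpha^2]=-\mathbb E[\tilde s\tilde T]+2b_\alpha\mathbb E[(1-s)z_\alpha^2]+2b_\alpha\mathbb E[\tilde s\tilde Tz_\alpha^2].$$

In absolute value, the first two terms on the right are at most $H/p$ and $1$. By Hölder's inequality and (F2), the third is at most

$$2b_\alpha\|\tilde s\|_{L^2}\|\tilde T\|_{L^4}\|z_\alpha^2\|_{L^4}\le CH/p.$$

Since $\mathbb Es\le1/2$ when $p\ge H$, we obtain

$$|\partial m_y/\partial q_\alpha|=\big|\mathbb Ez_\alpha^2-\mathbb E[\tilde Tz_\alpha^2]\big|\le C/(p+yq_\alpha),$$

which implies (10). ∎

The conditional density of $w_k$ is $e^{-y_k|w_k|^2}$ times a log-concave function. Thus (F1) and (9) give

$$\operatorname{Var}(f(w_k)\mid\mathcal F_k)\le\frac{\mathbb E[|\nabla f|^2\mid\mathcal F_k]}{2y_k},\quad\mathbb E[P_{kk}\mid\mathcal F_k]\le\frac H{2y_k},\quad\operatorname{Var}(P_{kk}\mid\mathcal F_k)\le\frac H{y_k^2}.\tag{11}$$

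### 5.2 Logarithmic Potential

For any $J\times H$ matrix $W$ of full rank, let

$$\psi(W)=\mathbb E_{W'\sim\mu_a}\log|\det(W^\top W')|.$$

This function is bounded on orthonormal frames, and $\psi(WG)=\psi(W)+\log|\det G|$ for invertible $G$. Benoist and Quint [3] use such a potential to solve a cohomological equation for random matrix products. Here it represents covariances.

**Lemma 7** *For an auxiliary row $k$, let $\mathcal L_k=\sum_{i\ne k}\mathcal L_{ik}/(a_k-a_i)$. For smooth invariant $f$,*

$$\operatorname{Cov}(f,P_{kk})=-\tfrac12\mathbb E[\psi\,\mathcal L_kf].$$

**Proof:** Regard $\ell=\log|\det(W^\top W')|$ as an integrable function of two subspaces, represented by orthonormal frames. Primes mark operators acting on the second subspace. Invariance under simultaneous rotations gives $D_{ik}^2\ell=D_{ik}'^2\ell$ in the sense of distributions.

Let $G_t=\exp(te_ke_k^\top)$. Applying $G_t$ to the first subspace changes $\ell$ to

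$$\log|\det(W^\top G_tW')|-\tfrac12\log\det(W^\top G_t^2W).$$

Applying it to the second subspace produces the same first term. Therefore $(\mathcal Y_k-\mathcal Y_k')\ell=P'_{kk}-P_{kk}$. Since $\mathcal L_k=\sum_{i\ne k}D_{ik}^2/(a_k-a_i)+2\mathcal Y_k$, we obtain

$$(\mathcal L_k-\mathcal L_k')\ell=2(P_{kk}'-P_{kk}).$$

Testing against $f(W)$ under $\mu_a\otimes\mu_a$, and using the symmetry of $\mathcal L_k$, completes the proof. ∎

**Lemma 8** *On the set $\{S\succ0\}$, the function $\psi$ is locally Lipschitz in the null and auxiliary rows. For distinct auxiliary rows $j,k$,*

$$\mathbb E\sum_{i\in\mathcal O}(D_{ik}\psi)^2\le C,\qquad\mathbb E(D_{jk}\psi)^2\le C.$$

**Proof:** Let $e\in\mathbb R^J$ be either a unit vector supported on $\mathcal O$ or the coordinate vector of an auxiliary row. Let $|S^{-1/2}v|=1$. We first show that

$$|\psi(W+tev^\top)-\psi(W)|\le C|t|\qquad(|t|\le1/2).\tag{12}$$

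*Normalization.* Multiplying on the right by an invertible matrix, we may assume that $S=I$ and that $v$ is the first coordinate vector. Let $c_h$ be the columns of $W$, and let $o_h$ be their projections onto the coordinates $\mathcal O$. The $o_h$ are orthonormal, and the perturbation adds $te$ to $c_1$.

Write $e=\alpha o_1+\alpha'e'$ with $|\alpha|,|\alpha'|\le1$, where $e'\perp o_1$ is a unit vector of the same type as $e$. By rotating the columns $c_2,\dots,c_H$ among themselves, we may assume that $c_h\perp e'$ for $h\ge3$. Let $\mathcal P$ be the space of vectors supported on $\mathcal O$ and orthogonal to $o_2,\dots,o_H,e'$. It contains $o_1$ and has dimension $r\ge d-H$.

*Averaging over rotations.* The law of $W'$ is invariant under rotations of $\mathcal P$. These rotations fix $W'^\top c_h$ for $h\ge2$. Let $u\in\mathbb R^H$ be a unit normal to these $H-1$ vectors, which are almost surely independent. Let $\xi=W'u$, and let $\xi_{\mathcal P}$ be its projection onto $\mathcal P$. Up to a factor that depends neither on $t$ nor on the rotation, the determinant is

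$$\xi\cdot(c_1-o_1)+t\alpha'\,\xi\cdot e'+(1+t\alpha)\,\xi\cdot o_1.$$

A uniform rotation replaces $\xi\cdot o_1$ by $|\xi_{\mathcal P}|\zeta$, where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^r$. Let $\Lambda(x)=\mathbb E\log|x+\zeta|$. Up to a term independent of $t$, the averaged log-determinant is

$$\log(1+t\alpha)+\Lambda\left(\frac{\xi\cdot(c_1-o_1)+t\alpha'\,\xi\cdot e'}{(1+t\alpha)|\xi_{\mathcal P}|}\right).\tag{13}$$

The density of $\sqrt r\,\zeta$ is proportional to $(1-x^2/r)_+^{(r-3)/2}$. Since $r\ge19$, this density and its derivative are bounded by $Ce^{-x^2/8}$. Its Hilbert transform is therefore bounded by $C/(1+|x|)$, which means that

$$|\Lambda'(x)|\le\frac{C\sqrt r}{1+\sqrt r|x|}.$$

Consequently, for $|t|\le1/2$ the derivative of (13) is at most $C(1+\sqrt r\,|\xi\cdot e'|/|\xi_{\mathcal P}|)$ in absolute value.

*Bounding the ratio.* Condition on the component of $W'$ orthogonal to $\mathcal P\oplus\mathbb Re'$. This fixes $W'^\top c_h$ for $h\ge3$, so $u$ lies in a fixed subspace of dimension at most two. It also fixes the Gram matrix $K$ of the remaining component. We have $W'^\top e'=K^{1/2}z$, where $z$ follows (8) with some $y\ge0$ and with exponent $(r-H-1)/2$.

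With $\tilde u=K^{1/2}u$,

$$\xi\cdot e'=z\cdot\tilde u,\qquad|\xi_{\mathcal P}|^2=|\tilde u|^2-(z\cdot\tilde u)^2\ge|\tilde u|^2(1-|z|^2).$$

Let $\Pi$ project onto the fixed subspace of dimension at most two that contains $\tilde u$. By (9),

$$\mathbb E\frac{(\xi\cdot e')^2}{|\xi_{\mathcal P}|^2}\le\mathbb E\frac{|\Pi z|^2}{1-|z|^2}\le\frac2{r-H-1}\le\frac4r.$$

This proves (12).

*Derivative bounds.* Applying (12) in coordinate directions gives the local Lipschitz property. By Rademacher's theorem, $\psi$ is differentiable in the null and auxiliary rows at almost every matrix. By the transformation rule for $\psi(WG)$, the same holds at almost every frame. At such a frame, the derivative along $ev^\top$ is bounded by $C|S^{-1/2}v|$ for every $v$.

For a unit vector $e$ supported on $\mathcal O$, the combination of the fields $D_{ik}$ with coefficients $e$ is

$$\dot W=e_k(W^\top e)^\top-ew_k^\top,$$

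and $|S^{-1/2}W^\top e|\le1$. Writing $t_k^2=w_k^\top S^{-1}w_k$, we obtain

$$\sum_{i\in\mathcal O}(D_{ik}\psi)^2\le C(1+t_k^2),\qquad(D_{jk}\psi)^2\le C(t_j^2+t_k^2).$$

In the notation of Section 5.1, $t_k^2=|z|^2/(1-|z|^2)$. Hence $\mathbb Et_k^2\le H/(2p)\le1$ by (9). ∎

### 5.3 Proof of Lemma 5

Let

$$g_j=m_{y_j}(S_j)=\mathbb E[P_{jj}\mid\mathcal F_j],\qquad\bar g_j=m_{y_j}(S).$$

For $k\ne j$, the variable $P_{kk}$ is $\mathcal F_j$-measurable, so

$$\operatorname{Cov}(P_{jj},P_{kk})=\operatorname{Cov}(g_j,P_{kk}).\tag{14}$$

*Separated parameters.* Consider either $f=\bar g_j$ with any auxiliary $k$, or $f=g_j$ with $y_k\ge2y_j$. Let $\mathcal A=\mathcal O$ in the first case and $\mathcal A=\mathcal O\cup\{j\}$ in the second. Then $f=m_{y_j}(K)$ with $K=\sum_{i\in\mathcal A}w_iw_i^\top$.

For $i\notin\mathcal A$ we have $D_{ik}f=0$. For $i\in\mathcal A$ we have $D_{ik}f=-2w_i^\top\nabla m_{y_j}(K)w_k$ and $|a_k-a_i|\ge y_k/2$. By (10) and (11),

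$$\mathbb E\sum_{i\in\mathcal A}(D_{ik}f)^2=4\,\mathbb E|K^{1/2}\nabla m_{y_j}(K)w_k|^2\le\frac{C\eta}{y_jy_k}.$$

On almost every orbit of $D_{ik}$, the matrix $S$ stays positive definite, because the unaffected null rows span $\mathbb R^H$. Thus $\psi$ is Lipschitz on these orbits, and we may integrate by parts in Lemma 7. Lemma 8 and the Cauchy–Schwarz inequality give

$$|\operatorname{Cov}(f,P_{kk})|=\frac12\left|\sum_{i\in\mathcal A}\frac{\mathbb E[D_{ik}f\,D_{ik}\psi]}{a_k-a_i}\right|\le\frac{C\sqrt\eta}{y_j^{1/2}y_k^{3/2}}.\tag{15}$$

With (14), this proves the covariance bound when $y_k\ge2y_j$.

*Variances.* Now let $f=\bar g_j$ with any auxiliary $k$, or $f=g_j$ with any auxiliary $k\ne j$. Given $\mathcal F_k$, we have $f=m_{y_j}(K'-w_kw_k^\top)$ for a fixed matrix $K'$. By (10) and (11), $\operatorname{Var}(f\mid\mathcal F_k)\le CH/(d^2y_k^2)$. The law of total covariance and (11) give

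$$|\operatorname{Cov}(f,P_{kk})-\operatorname{Cov}(f,g_k)|\le C\eta/y_k^2.\tag{16}$$

Moreover, $|g_j-\bar g_j|\le CP_{jj}/d$ by (10), so $\|g_j-\bar g_j\|_{L^2}\le C\eta/y_j$ by (11). Let $\sigma_j^2=\operatorname{Var}g_j$. Applying (15) and (16) with $f=\bar g_j$ and $k=j$, we obtain

$$\sigma_j^2=\operatorname{Cov}(\bar g_j,g_j)+\operatorname{Cov}(g_j-\bar g_j,g_j)\le\frac{C\sqrt\eta}{y_j^2}+\frac{C\eta\,\sigma_j}{y_j}.$$

Hence $\sigma_j^2\le C\sqrt\eta/y_j^2$. Together with (11), this gives $\operatorname{Var}P_{jj}\le CH/y_j^2$.

*Close parameters.* If $y_j<y_k<2y_j$, then (14) and (16) give

$$|\operatorname{Cov}(P_{jj},P_{kk})|\le\sigma_j\sigma_k+\frac{C\eta}{y_k^2}\le\frac{C\sqrt\eta}{y_j^{1/2}y_k^{3/2}}.\qquad∎$$

## 6 Discussion and Conclusion

The VB approximation is used for MF because exact averaging is thought to be difficult. In this paper, we showed that, for fully observed matrices with $M-L\ge C_0H$ and one prior variance per factor, the standard Gibbs sampler already performs this averaging in polynomial time. Like the VB solution, the exact estimator is a reweighted SVD, and Corollary 3 computes its weights. The same corollary allows hyperparameter values, and ranks satisfying (4), to be compared by their marginal likelihood instead of a variational bound.

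The uniformity of $\tau$ in $\rho$ is related to *model-induced regularization*, the shrinkage that persists under flat priors [15]. The factor $(\det Q)^p$ in (2) comes from integrating out $A$, and it remains when $\rho\to\infty$. It enters our argument twice: as the convex barrier in the proof of Theorem 1, and through the null rows in Lemma 5. Thus the effect that regularizes the estimator also helps the sampler.

Our proof has limitations. We have not computed $C_0$, and the value produced by the argument is large. Square and nearly square matrices are not covered. Neither are component-wise prior variances or missing entries, which break the symmetries used in Sections 2 and 4. We have no evidence that (4) is necessary, and removing it is a natural next step.
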